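\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[final]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{Extremal Indices in the Series Scheme:\\ Short Proofs by a Choice of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of Lebedev's theorem on the extremal function and partial
indices of a triangular scheme with Archimedean copulas. The hypotheses are the
original ones: the $n$th generator is $\varphi^{\beta_n}$, where $\varphi^{-1}$ is the
Laplace transform of a positive random variable with finite mean, $\beta_n\ge1$, and
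$(\beta_n-1)\ln n$ converges. The proof uses no asymptotic inversion of the generator
and no endpoint asymptotics of the extremal function beyond one derivative. We apply
the same method to independent uniform variables stopped at an independent random
threshold $\zeta_n$, when $n(1-\zeta_n)$ has a positive limit in distribution. Here it
also corrects the published formula.
\end{abstract}

\section{Introduction}

A stationary sequence with marginal distribution $F$ and partial maxima $M_n$ has
extremal index $\theta$ if every $s\in(0,1)$ admits levels $u_n$ with $F(u_n)^n\to s$
and $\PP(M_n\le u_n)\to s^\theta$; see \cite[Section~3.7]{LLR}. The index lies in
$[0,1]$ and measures the effect of dependence on the maximum.

Lebedev \cite{Leb} carried this notion over to \emph{systems} $\{\xi_{n,m};\nu_n\}$.
The $n$th series of a system consists of variables $\xi_{n,m}$, $m\ge1$, with a common
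distribution $F_n$. Its size $\nu_n$ may be random and tends to infinity in
probability, and $M_n=\max_{m\le\nu_n}\xi_{n,m}$. Both definitions below are his.

\begin{definition}\label{def1}
A system has \emph{extremal function} $\psi$ if every $s\in(0,1)$ admits levels
$u_n(s)$ such that
\begin{equation}\label{level}
\E F_n(u_n(s))^{\nu_n}\to s
\end{equation}
and $\PP(M_n\le u_n(s))\to\psi(s)$. Its \emph{partial indices} are
$$
\theta^-=\inf_{0<s<1}\log_s\psi(s),\qquad \theta^+=\sup_{0<s<1}\log_s\psi(s),
$$
where $\log_s0=+\infty$. When $\psi(s)\equiv s^\theta$, its \emph{extremal index} is
$\theta$.
\end{definition}

\begin{definition}\label{def2}
A system has \emph{extremal index} $\theta$ if every $s\in(0,1)$ admits levels
satisfying \eqref{level} and $\PP(M_n\le u_n(s))-\E F_n(u_n(s))^{\theta\nu_n}\to0$.
\end{definition}

There are three theorems in \cite{Leb}. Theorem~5.2 finds $\psi$, $\theta^-$, and
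$\theta^+$ for Archimedean copulas and contains Theorem~5.1 as a special case. We take
it as the main theorem and prove it in full as Theorem~\ref{main} below. The third,
Theorem~6.1, concerns random thresholds. It is false as printed, except when its
limiting variable is constant, so we prove a corrected statement. We do not know
whether the error has been noticed before.

Maxima of exchangeable sequences with Archimedean copulas were studied earlier by
Ballerini \cite{Bal} and W\"uthrich \cite{Wut}. Herrmann, Hofert, and Ne\v{s}lehov\'a
\cite{HHN} developed a general theory based on copula diagonals, including Archimedean
and Archimax ones. With rate $n$, their limiting distortion function is the function
$\psi$ above. Indices greater than one are the subject of \cite{GL,Leb22}. The only
proof known to us of the whole theorem, with varying generators and partial indices, is
the one in \cite{Leb}.

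Our proof rests on two observations. First, Definition~\ref{def1} lets us choose the
levels, and a suitable choice removes the generator from the calculation. Second, the
partial indices are the best exponents in the inequalities
$s^{\theta^+}\le\psi(s)\le s^{\theta^-}$, and one can decide directly which exponents
work. The ingredients are classical. The levels are suggested by the mixture
representation of Marshall and Olkin \cite{MO}, and the second step uses familiar
properties of moment generating functions. The formula for $\psi$ as a Laplace
transform is Lebedev's.

Section~\ref{sec2} shows that nothing is lost by choosing special levels.
Section~\ref{sec3} contains the proof of the main theorem, and Section~\ref{sec4}
treats thresholds.

\section{A Basic Property of Extremal Functions}\label{sec2}

\begin{property}\label{pr1}
Suppose a system has a continuous extremal function $\psi$. Then
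$\PP(M_n\le v_n)\to\psi(s)$ for every sequence $v_n$ with
$\E F_n(v_n)^{\nu_n}\to s\in(0,1)$.
\end{property}

\begin{proof}
Take $0<s'<s<s''<1$. Since $\E F_n(u)^{\nu_n}$ is nondecreasing in $u$, we have
$u_n(s')<v_n<u_n(s'')$ for large $n$. All limit points of $\PP(M_n\le v_n)$ therefore
lie in $[\psi(s'),\psi(s'')]$. Let $s',s''\to s$.
\end{proof}

The proofs of the two theorems below do not use this property. Its role is to show
that their limits, which are continuous in $s$, hold for all levels satisfying
\eqref{level}.

\section{Models with Copulas}\label{sec3}

Let $\zeta>0$ be a random variable, and write
$$
f(t)=\E e^{-t\zeta}\quad(t\ge0),\qquad \varphi=f^{-1},\qquad \mu=\E\zeta,\qquad
x_0=\operatorname{ess\,inf}\zeta .
$$
The functions $\varphi$ obtained in this way are exactly the strict Archimedean
generators with a completely monotone inverse, and this class is closed under raising
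to a power $\beta\ge1$ \cite[Section~4.6]{Nel}. These facts serve only to describe the
model.

We consider the triangular scheme $\nu_n=n$ with variables uniform on $[0,1]$. By
definition, the $n$th series has the Archimedean copula with generator
$\varphi^{\beta_n}$ if
\begin{equation}\label{cop}
\PP\bigl(\xi_{n,1}\le f(t_1),\ldots,\xi_{n,n}\le f(t_n)\bigr)
=f\bigl((t_1^{\beta_n}+\dots+t_n^{\beta_n})^{1/\beta_n}\bigr),\qquad t_m\ge0.
\end{equation}

\begin{example}\textbf{Clayton copula.}
Let $f(t)=(1+t)^{-1/\alpha}$, $\alpha>0$, and $\beta_n\equiv1$. At the level
$u_n=f(t/n)$, formula \eqref{cop} gives $\PP(M_n\le u_n)=f(t)$ for every $n$, while
$u_n^n\to e^{-t/\alpha}$. Hence $\psi(s)=(1-\alpha\ln s)^{-1/\alpha}$.
\end{example}

The same levels work in general.

\begin{theorem}[{Lebedev \cite[Theorems 5.1 and 5.2]{Leb}}]\label{main}
Let \eqref{cop} hold with $\mu<\infty$, $\beta_n\ge1$, and
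$(\beta_n-1)\ln n\to\gamma\ge0$. Then
$$
\psi(s)=f\bigl(-e^{-\gamma}(\ln s)/\mu\bigr),\qquad
\theta^-=e^{-\gamma}x_0/\mu,\qquad \theta^+=e^{-\gamma}.
$$
\end{theorem}

\begin{proof}
Put $Z=e^{-\gamma}\zeta/\mu$. Given $s=e^{-\mu t}$, $t>0$, take $u_n=f(t/n)$. Then
$u_n^n\to s$, because $f(0)=1$ and $f'(0+)=-\mu$. By \eqref{cop},\footnote{We have
$n^{1/\beta_n-1}=\exp\{-(\beta_n-1)(\ln n)/\beta_n\}$, and $\beta_n\to1$ for finite
$\gamma$. The value $\gamma=\infty$, with $e^{-\gamma}=0$, may also be allowed, since
$(\beta_n-1)/\beta_n\ge\frac12\min\{\beta_n-1,1\}$.}
$$
\PP(M_n\le u_n)=f(n^{1/\beta_n-1}t)\to f(e^{-\gamma}t)=\E s^Z=\psi(s).
$$

For a real $a$, the ratio $\psi(s)/s^a$ at $s=e^{-\tau}$ equals
$D(\tau)=\E e^{\tau(a-Z)}$. On $[0,\infty)$ this function is convex, with $D(0)=1$ and
$D'(0+)=a-\E Z$, and it is unbounded if $\PP(Z<a)>0$. Therefore
$$
\begin{aligned}
\theta^+\le a&\iff D\ge1\text{ on }[0,\infty)\iff \E Z\le a,\\
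\theta^-\ge a&\iff D\le1\text{ on }[0,\infty)\iff Z\ge a\text{ a.s.}
\end{aligned}
$$
Thus $\theta^+=\E Z=e^{-\gamma}$ and
$\theta^-=\operatorname{ess\,inf}Z=e^{-\gamma}x_0/\mu$.
\end{proof}

Let us compare this with the proof in \cite{Leb}, which is itself short. That proof
inverts the expansion of $f$ at $0$ to obtain one for $\varphi$ at $1$, and substitutes
into it an expansion of the levels. It then bounds $\log_s\psi(s)$ on both sides and
obtains sharpness from the limits as $s\to0$ and $s\to1$, which are stated without
derivation. All this is done for $\beta_n\equiv1$; the general case takes a second
limit calculation and a change of variable. In the proof above, $\varphi$ does not
appear, so there is nothing to invert. Each index comes from one equivalence, which
gives the bound and its sharpness together, and all admissible $\beta_n$ are handled at
once.

The standard families are recovered as follows. The constant $\zeta=1$ gives the
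Gumbel--Hougaard copulas, with $\psi(s)=s^{e^{-\gamma}}$. The Clayton generator has a
gamma distributed $\zeta$, so $\theta^-=0$. The Frank generator with parameter
$\alpha>0$ has $\PP(\zeta=k)=(1-e^{-\alpha})^k/(\alpha k)$, $k\ge1$, so
$\theta^-=e^{-\gamma}\alpha/(e^\alpha-1)$.

For random series sizes, Lebedev showed that the two definitions can give different
indices \cite[Example~5.4]{Leb}. He combined Gumbel--Hougaard copulas with
asymptotically stable sizes. His mechanism can be seen in a more elementary system.

\begin{example}\textbf{Repeated variables.}
Let every series be $\eta_1,\eta_1,\eta_2,\eta_2,\ldots$, where the $\eta_j$ are
independent and uniform on $[0,1]$. Let $\nu_n$ be the time of the $n$th return to zero
of an independent simple symmetric random walk. This time is even, and
$\E u^{\nu_n}=(1-\sqrt{1-u^2}\,)^n$ \cite[ch.~XI, Section~3]{Fel}. Hence
$$
\PP(M_n\le u)=\E u^{\nu_n/2}=(1-\sqrt{1-u}\,)^n,\qquad 0\le u\le1.
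$$
For $s=e^{-t}$ and $n>t$, take $u_n=\sqrt{1-t^2/n^2}$. Then
$\E u_n^{\nu_n}=(1-t/n)^n\to s$ and $\PP(M_n\le u_n)\to s^{1/\sqrt2}$. The index is
thus $1/\sqrt2$ by Definition~\ref{def1} and $1/2$ by Definition~\ref{def2}.
\end{example}

\section{Threshold Models}\label{sec4}

In this section the variables $\xi_{n,m}$, $m\ge1$, are independent and uniform on
$[0,1]$. The series ends when it first exceeds a threshold $\zeta_n\in(0,1)$ that is
independent of them, so $\nu_n=\min\{m\ge1:\xi_{n,m}>\zeta_n\}$. As in \cite{Leb}, the
letters $\zeta$ and $f$ now take on new meanings.

\begin{theorem}\label{thr}
Let $n(1-\zeta_n)\stackrel{d}{\to}\zeta$, where $0<\zeta<\infty$ a.s. Then
$\psi(s)=g(f^{-1}(s))$, where
$$
f(t)=\E\frac{\zeta}{\zeta+t},\qquad g(t)=\E\Bigl(1-\frac t\zeta\Bigr)_+ .
$$
\end{theorem}

\begin{proof}
Put $p_n=1-\zeta_n$ and $Z_n=np_n$. The sizes tend to infinity in probability, since
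$\PP(\nu_n\le k)\le k\,\E p_n\to0$. The function $f$ is continuous and strictly
decreases from $1$ to $0$, so each $s\in(0,1)$ equals $f(t)$ for a unique $t>0$. Take
$u_n=n/(n+t)$.

Conditionally on $\zeta_n$, the size $\nu_n$ is geometric with parameter $p_n$, and
$M_n=\xi_{n,\nu_n}$ is uniform on $(\zeta_n,1)$. Hence
$$
\begin{aligned}
\E u_n^{\nu_n}&=\E\frac{p_n}{p_n+u_n^{-1}-1}=\E\frac{Z_n}{Z_n+t}\to f(t),\\
\PP(M_n\le u_n)&=\E\Bigl(1-\frac{1-u_n}{p_n}\Bigr)_+
=\E\Bigl(1-\frac{t}{Z_n/u_n}\Bigr)_+\to g(t).
\end{aligned}
$$
The limits hold because $Z_n$ and $Z_n/u_n$ converge to $\zeta$ in distribution, and
the functions $z/(z+t)$ and $(1-t/z)_+$ are bounded and continuous for $z>0$.
\end{proof}

Theorem~6.1 of \cite{Leb} assumes in addition that $Z_n\to\zeta$ in $L_1$ and
$\E\zeta=1$, and it has $\E(\zeta-t)_+$ in place of $g(t)$. At $t=1$ the difference is
$$
\E(\zeta-1)_+-g(1)=\E\frac{(\zeta-1)_+^2}{\zeta}.
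$$
Since $\E\zeta=1$, this is positive unless $\zeta=1$ a.s. By Property~\ref{pr1}, no
other choice of levels can produce the printed value.

\begin{example}
As in \cite[Example~6.2]{Leb}, let $\zeta=1\pm\delta$ with equal probabilities,
$0<\delta<1$, and put $\zeta_n=1-\zeta/n$ for $n\ge2$. At $s=f(1)$ we obtain
$\psi(s)=\delta/(2+2\delta)$, whereas the printed formula gives $\delta/2$.
\end{example}

The discrepancy arises where the proof in \cite{Leb} identifies the law of $M_n$ with
that of a single observation conditioned to exceed $\zeta_n$. This amounts to
conditioning on $\nu_n=1$, which favors low thresholds. Indeed, under the additional
assumptions of \cite{Leb}, the printed expression is the conditional limit
$$
\PP(M_n\le u_n\mid\nu_n=1)=\frac{\E(Z_n-tu_n)_+}{\E Z_n}\to\E(\zeta-t)_+ .
$$

\begin{corollary}
Under the assumptions of Theorem~\ref{thr}, we have $\psi(s)<s$ for all $s\in(0,1)$.
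In particular, $\theta^-\ge1$ and $\theta^+>1$.
\end{corollary}

\begin{proof}
For $x>0$ we have $(1-x)_+<1/(1+x)$. Putting $x=t/\zeta$ and taking expectations gives
$g(t)<f(t)$.
\end{proof}

Thus Lebedev's conclusion that the upper partial index can exceed one holds throughout
this class. However, the crossing of the diagonal discussed after
\cite[Corollary~6.1]{Leb} cannot occur in it.

\section{Conclusion}

We have reproved Lebedev's theorem on Archimedean copulas under its original
hypotheses. The levels $f(t/n)$ give $\psi(s)=\E s^Z$ directly, and the partial indices
are the essential infimum and the mean of $Z$. In the threshold model of
Theorem~\ref{thr}, the levels $n/(n+t)$ give exact formulas before any limit is taken.
This makes a limit law for the series sizes unnecessary and leads to the corrected
extremal function.

\end{document}
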